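\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{\Alph{asm}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}

\begin{document}

\title{Consistent Change Points via Convex Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A time series can be segmented by maximizing the total divergence between adjacent segments. The main theorem of
James and Matteson (2015) asserts that this approach, which underlies their cp3o procedure, consistently estimates
the number and the locations of change points, even when that number grows with the sample size. The theorem cannot
be proved at its stated strength, because it is false. We give a noiseless series with two change points that
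satisfies all of its assumptions, and for which both conclusions fail.

We then prove the same conclusion, for the same objective and selection rule, under corrected assumptions. The main
new requirement is convexity of the divergence. The proof takes about a page: one draws a random time from each
segment and applies Jensen's inequality. The result covers the square root of the energy statistic, with only an
$\alpha$th moment condition on the tails. The weighted energy objective of e-cp3o is shown to be inconsistent.
\end{abstract}

\section{Introduction}

Change point analysis divides a time series into stretches on which the distribution of the observations is constant.
A proposed division can be scored by how well each stretch is fitted, or by how sharply neighboring stretches differ.
The second kind of score is attractive because it can be built from any two sample statistic. This paper asks when
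its maximizer recovers the true division.

Let $Z_1,\dots,Z_T\in\mathbb R^d$ be independent, with change points $0=\tau_0<\tau_1<\dots<\tau_k<\tau_{k+1}=T$.
We call the set of times $S_j=(\tau_j,\tau_{j+1}]$ \emph{regime} $j$. Observations in regime $j$ have distribution
$F_j$, and $F_j\ne F_{j+1}$. Both the number $k=k(T)\ge1$ and the locations may depend on $T$, and all limits are
taken as $T\to\infty$.

Scores of the first kind are well understood. Consistency is known for least squares \citep{LM00}, for nonparametric
likelihood \citep{Z14}, and for kernel least squares \citep{GA18}. Two sample statistics have mostly been analyzed one
split at a time, as in binary segmentation \citep{V81} and the E-Divisive method \citep{MJ14}. \citet{JM15},
hereafter JM, maximize a sum of such statistics over all splits at once, and their Theorem~4 claims consistency for
both the number and the locations. The later account of cp3o by \citet{ZJM17} verifies two sample and single change
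properties, and does not restate that theorem. We know of no other proof of it, and of no earlier counterexample.

Our aim was a simpler proof of that theorem. Since it is false, we prove a corrected version, whose assumptions do
not follow from those of JM. It keeps a general divergence, their selection rule, and a growing number of change
points. A single inequality, Lemma~\ref{key}, shows both that the true segmentation is the maximizer and that
further cuts gain nothing. No result of JM is used.

The objective, the selection rule, and the division of the argument into locations and number are due to JM, who
relate their rule to that of \citet{L05}. Convexity was used by \citet[Lemma~6]{MJ14} to place the best single split
at a true change point. Our way of treating all splits together is a form of randomized rounding \citep{RT87}. The
passage from population to sample maximizers is the usual one for M-estimators. Controlling the noise in a Hilbert
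space through a second moment and a minimum segment length follows \citet[Section~3.3]{GA18}.

Section~\ref{sec:gen} contains the counterexample and the corrected theorem. Section~\ref{sec:energy} treats energy
statistics, and Section~\ref{sec:end} concludes.

\section{Maximizing Adjacent Divergences}\label{sec:gen}

A segmentation $t$ with $r$ cuts $0=t_0<t_1<\dots<t_r<t_{r+1}=T$ has segments $I_j=(t_j,t_{j+1}]$. It is
\emph{admissible} if every segment has length at least $w=w(T)$. The theory in JM has $w=1$, and their implementation
uses larger values. Write $\widehat R(I,I')$ for a sample divergence between the observations at times in $I$ and
those at times in $I'$, and put
\begin{equation}\label{obj}
  \widehat M(t)=\sum_{j=1}^r\widehat R(I_{j-1},I_j),\qquad
  \widehat G(r)=\max\{\widehat M(t): t\text{ admissible with }r\text{ cuts}\}.
\end{equation}
Let $\hat\tau=(\hat\tau_1,\dots,\hat\tau_k)$ be any maximizer for $r=k$. As in Section~2.1 of JM, we study exact
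maximizers, so pruning plays no part.

Given an upper bound $K=K(T)$, let $\hat\mu$ and $\hat\sigma^2$ be the mean and variance of the increments
$\nabla\widehat G(r)=\widehat G(r+1)-\widehat G(r)$, $1\le r<K$. Either usual divisor may be used for the variance.
With $\max\emptyset=0$, the estimated number of change points is
\begin{equation}\label{khat}
  \hat k=1+\max\{\ell:\nabla\widehat G(1),\dots,\nabla\widehat G(\ell)>\hat\mu+\hat\sigma/2\}.
\end{equation}
Theorem~4 of JM asserts that
\begin{equation}\label{claim}
  \PP\Big(\hat k=k,\ \max_{1\le i\le k}|\hat\tau_i-\tau_i|\le\epsilon T\Big)\to1\qquad\text{for every }\epsilon>0.
\end{equation}

\subsection{A Counterexample}

The assumptions of JM are as follows, in their numbering. Here $R$ is the population version of $\widehat R$.
\begin{enumerate}
\item On samples from $F_a$ and $F_b$, $\widehat R$ tends almost surely to a positive constant $R_{ab}$, with error
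  $o(f(n))$ in the smaller sample size $n$.\footnote{We read positivity as applying to distinct distributions, since
  the energy measure of JM has $R_{aa}=0$. To obtain $R_{aa}>0$ in Proposition~\ref{counter} as well, add $1$ to
  $\widehat R$ and $R$. This adds $r$ to $\widehat G(r)$ and changes neither $\hat\tau$ nor $\hat k$. The assumptions
  persist, with $\Theta$ depending on the two mixtures that Assumption~5 fixes in advance.}
\item $\min_{1\le j\le k}(\tau_j-\tau_{j-1})\to\infty$.
\item $k=o(1/f(T))$ and $k=o(K)$.
\item Group $F_0,\dots,F_k$ into $r+1$ consecutive blocks and represent each block by a mixture of its members (the
  weights are not specified). Let $G^k(r)$ be the largest resulting sum of adjacent divergences, and set
  $G^k(r)=G^k(k)$ for $r>k$. Then $d_T=\max_{1\le i,j\le k}[G^k(i)-G^k(j)]$ satisfies $d_Tk/K\to0$.
\item Suppose that on $(\pi T,\rho T]$ the data switch at time $\gamma T$ from one such mixture $P$ to another $Q$.
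  Then $\widehat R$ for the split at $\tilde\gamma T$ tends almost surely to
  $\Theta_\pi^\rho(\tilde\gamma|\gamma)R(P,Q)$, where $\Theta_\pi^\rho(\cdot|\gamma)$ has the unique maximizer $\gamma$.
\item The estimate $\hat k$ is given by \eqref{khat}.
\item $G^q(1)<\dots<G^q(q)$ for each $q$, and for $q=k$ the sample versions are also increasing when $T$ is large.
\end{enumerate}

\begin{prop}\label{counter}
Let $F_0,F_1,F_2$ be the point masses at $0,1,5$, with $\tau_1=\lfloor T/3\rfloor$ and $\tau_2=\lfloor2T/3\rfloor$.
Let $\widehat R$ be the square root of the absolute difference of sample means, and define $R$ likewise from
population means. Take any $K\to\infty$ and $w\ge1$ with $Kw=o(T)$. Then Assumptions 1--7 hold for every choice of
mixture weights. Nevertheless there is an $\epsilon>0$ such that, for all large $T$,
$$\hat k=4\qquad\text{and}\qquad\max_{i=1,2}|\hat\tau_i-\tau_i|>\epsilon T.$$
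\end{prop}

\begin{proof}
The data are nondecreasing, so the segment means are nondecreasing in $[0,5]$. By the Cauchy--Schwarz inequality, an
objective with at most $r$ nonzero terms is at most $\sqrt{5r}$. The true segmentation scores $1+2=3$.

Assumption 1 holds with zero error, so we may take $f(n)=1/n$, and Assumptions 2, 3 and 6 are immediate. Assumptions
4 and 7 follow from $0\le G^2(1)\le\sqrt5<3=G^2(2)$ and $\widehat G(1)\le\sqrt5<3\le\widehat G(2)$. The strong law
gives Assumption 5 with
$$\Theta_\pi^\rho(\tilde\gamma|\gamma)=\min\Big\{\frac{\gamma-\pi}{\tilde\gamma-\pi},\
\frac{\rho-\gamma}{\rho-\tilde\gamma}\Big\}^{1/2}.$$

Cuts at $\tau_1$ and $\lfloor13T/15\rfloor$ give limiting means $0,\frac52,5$, so $\widehat G(2)\to\sqrt{10}>3.1$. By
continuity, if $\epsilon$ is small and $T$ is large, all pairs of cuts within $\epsilon T$ of $(\tau_1,\tau_2)$ score
less than $3.1$. This proves the claim about locations.

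Cuts at $\tau_1,\lfloor T/2\rfloor,\lfloor5T/6\rfloor$ give limiting means $0,1,3,5$, so
$1+2\sqrt2-o(1)\le\widehat G(3)\le\sqrt{15}$. In any segmentation at most two segments straddle a change point. Hence
either there are at most four distinct means, and the score is at most $\sqrt{15}$, or the distinct means are
$0<x<1<y<5$, and the score is at most $\sqrt2+\sqrt8=\sqrt{18}$. The last value is attained by cutting at
$\tau_1\pm w$ and $\tau_2\pm w$ and placing any other cuts among the initial zeros. Thus $\widehat G(r)=\sqrt{18}$ for
$4\le r\le K$. For large $T$ the first three increments lie in $[\frac13,\sqrt{18}]$ and the rest vanish. The
threshold in \eqref{khat} is then positive and $O(K^{-1/2})$, so $\hat k=4$.
\end{proof}

The example exposes two gaps. Moving a cut changes up to three terms of \eqref{obj}. Lemma~2 of JM applies
Assumption~5 to all three, although it describes only the term whose split point is being moved. Their Lemma~3 treats
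$\widehat G(r)$, for $r>k$, as an estimate of $G^k(k)$, although $G^k(r)=G^k(k)$ is only a convention.

\subsection{Consistency}

For an interval $I$ let $P_I$ be the average of the distributions of $Z_s$, $s\in I$. Define $M(t)$ and $G(r)$ as in
\eqref{obj}, with $R(P_I,P_{I'})$ in place of $\widehat R(I,I')$. For a nonempty set
$V=\{a_0<\dots<a_m\}\subseteq\{0,\dots,k\}$ put
$$L(V)=\sum_{i=1}^mR(F_{a_{i-1}},F_{a_i}),\qquad L=L(\{0,\dots,k\}),\qquad
\Delta=L-\max_{V\ne\{0,\dots,k\}}L(V).$$
So $L=M(\tau)$ is the score of the true segmentation, and $\Delta$ is the least that is lost by skipping regimes.
These quantities, and those defined below, may depend on $T$.

\begin{asm}\label{A}
On mixtures of the $F_j$, the divergence $R$ is finite, nonnegative, and convex in each argument. Moreover
$R(F_j,F_j)=0$ for all $j$, and $\Delta>0$.
\end{asm}
Convexity takes the place of Assumption~5. It holds for the Kolmogorov--Smirnov, total variation, and energy
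distances. The condition $\Delta>0$ follows from Assumptions 1 and 7 if the latter is required for all mixture
weights, including those that put all the mass of a block on one member.

\begin{asm}\label{B}
Every regime has length at least $w$, and $k\eta=o_P(\Delta)$, where $\eta$ is the maximum of
$|\widehat R(I,I')-R(P_I,P_{I'})|$ over adjacent intervals of length at least $w$.
\end{asm}
This is a counterpart of Assumptions 1--3 that is uniform over the intervals being searched.

\subsubsection*{Change Point Locations}

\begin{lem}\label{key}
Under Assumption~\ref{A}, every segmentation $t$ has $M(t)\le L$. If $t$ has exactly $k$ cuts, then
$$M(t)\le L-\frac{\Delta}{T}\max_i|t_i-\tau_i|.$$
\end{lem}

\begin{proof}
Draw one time uniformly from each segment $I_j$, independently, and let $J_j$ be its regime. Then
$J_0\le\dots\le J_r$ and $P_{I_j}=\sum_a\PP(J_j=a)F_a$. Let $p$ be the probability that some regime receives no draw.
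Apply Jensen's inequality to one argument of $R$ and then to the other. Since repeated regimes contribute zero,
$$M(t)\le\EE\sum_{j=1}^rR(F_{J_{j-1}},F_{J_j})=\EE\,L(\{J_0,\dots,J_r\})\le L-\Delta p.$$
If $r=k$, every regime receives a draw only when $J_j=j$ for all $j$. Hence $\PP(J_j\ne j)\le p$, and
$$\sum_j\#(I_j\setminus S_j)=\sum_j\#I_j\cdot\PP(J_j\ne j)\le pT.$$
The left side counts the times whose segment and regime have different indices. All $|t_i-\tau_i|$ times between $t_i$
and $\tau_i$ are counted, since one of their two indices is less than $i$ and the other is not. So
$|t_i-\tau_i|\le pT$.
\end{proof}

\begin{lem}\label{loc}
Under Assumptions~\ref{A} and~\ref{B}, $\max_i|\hat\tau_i-\tau_i|/T\le2k\eta/\Delta=o_P(1)$.
\end{lem}

\begin{proof}
The true segmentation is admissible, so
$M(\hat\tau)\ge\widehat M(\hat\tau)-k\eta\ge\widehat M(\tau)-k\eta\ge L-2k\eta$. Apply Lemma~\ref{key}.
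\end{proof}

\subsubsection*{Number of Change Points}

Rule \eqref{khat} needs the first $k-1$ increments to stand out from the others. Put
$g=\min_{1\le r<k}\nabla G(r)$ and $D=G(k)-G(1)$.

\begin{asm}\label{C}
For large $T$ we have $2\le k<K$, $2(K+1)w\le T$ and $g>0$. Furthermore $D=o(g\sqrt K)$ and $K\eta=o_P(g)$.
\end{asm}
Here $g>0$ corresponds to Assumption~7. If $R$ is bounded and $g$ is bounded away from zero, then $D$ is of order $k$,
and $D=o(g\sqrt K)$ becomes $Dk/K\to0$, as in Assumption~4.

\begin{lem}\label{num}
Under Assumptions~\ref{A}--\ref{C}, $\PP(\hat k=k)\to1$.
\end{lem}

\begin{proof}
The regimes have room for $\sum_j\lfloor\#S_j/w\rfloor\ge T/(2w)\ge K+1$ admissible segments. So for $k\le r\le K$ the
true segmentation has an admissible refinement with $r$ cuts. This refinement scores $L$, and Lemma~\ref{key} gives
$G(r)=L$. The increments $\nabla G(r)$ are therefore at least $g$ for $r<k$, vanish for $r\ge k$, and sum to $D$.
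In particular $k\le2(k-1)\le2D/g=o(\sqrt K)$. Also $|\widehat G(r)-G(r)|\le r\eta$, so
$$|\nabla\widehat G(r)-\nabla G(r)|\le(2r+1)\eta\le2K\eta=o_P(g).$$

The root mean square of the sample increments is thus at most $D/\sqrt{K-1}+2K\eta=o_P(g)$, and so $\hat\mu$ and
$\hat\sigma$ are $o_P(g)$. The first $k-1$ sample increments are at least $g-2K\eta$. With probability tending to one,
they all exceed $\hat\mu+\hat\sigma/2$.

For the $k$th increment, note that
$\hat\mu=[\widehat G(K)-\widehat G(1)]/(K-1)\ge-(K+1)\eta/(K-1)\ge-2\eta$. Therefore
$$\nabla\widehat G(k)-\hat\mu\le(2k+3)\eta=o_P\Big(\frac g{\sqrt K}\Big),\qquad\text{whereas}\qquad
\hat\sigma\ge\frac{\nabla\widehat G(1)-\hat\mu}{\sqrt K}\ge(1-o_P(1))\frac g{\sqrt K}.$$
With probability tending to one, the $k$th increment is below $\hat\mu+\hat\sigma/2$.
\end{proof}

\begin{thm}\label{main}
Under Assumptions~\ref{A}--\ref{C}, the consistency statement \eqref{claim} holds.
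\end{thm}

\begin{proof}
Combine Lemmas~\ref{loc} and~\ref{num}.
\end{proof}

Convexity cannot be dropped. The example of Proposition~\ref{counter} has $\eta=0$, $\Delta=3-\sqrt5$ and $g=D>0$, so it
meets every other requirement of Theorem~\ref{main}.

The restriction $k\ge2$ comes from rule \eqref{khat}, which ignores the gain from the first cut. For instance, take
$T/2$ zeros followed by $T/2$ ones, with $w=1$, $K\to\infty$ and $K=o(T)$. Let $\widehat R$ be the absolute difference
of means, plus an error $1/T$ whenever the means differ. Then $\widehat G(1)=1+1/T$ and $\widehat G(r)=1+2/T$ for
$2\le r\le K$, so eventually $\hat k=2$. The remedy is to set $\widehat G(0)=G(0)=0$, start the increments at $r=0$
when defining $\hat\mu,\hat\sigma,g$ and $D$, and let $\hat k$ count the leading increments above the threshold. The
proof of Lemma~\ref{num}, with $k\le D/g$ and with index $0$ in place of index $1$, then covers all $k\ge1$.

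\section{Energy Statistics}\label{sec:energy}

We now show that the corrected assumptions can be verified for a nonparametric divergence. For $\alpha\in(0,2)$ and
independent $X,X'\sim P$ and $Y,Y'\sim Q$ with finite $\alpha$th moments, the energy distance of \citet{SR05} is
$$\mathcal E(P,Q)=2\EE|X-Y|^\alpha-\EE|X-X'|^\alpha-\EE|Y-Y'|^\alpha.$$

\subsection{The Weighted Energy Statistic}

For segments of lengths $m$ and $m'$, e-cp3o multiplies an estimate of $\mathcal E$ by $mm'/(m+m')^2$. The estimate
averages over all pairs of distinct observations, or over a subset of them. In the latter, incomplete, version the
within segment averages use all consecutive pairs and all pairs among the $\delta\le\sqrt T$ points nearest the split.
The weight favors neighbors of equal length, and this can pull a cut away from the truth.

\begin{prop}
Let the data be $n$ zeros, then $8n$ ones, then $n$ zeros, and let $w\le n$. For either version of the e-cp3o objective
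there is an $\epsilon>0$ with $\max_i|\hat\tau_i-\tau_i|>\epsilon T$ for all large $n$.
\end{prop}

\begin{proof}
All distances are $0$ or $1$, so each estimate of $\mathcal E$ is at most $2$. Both weights equal $8/81$ at the true
cuts, so cuts within $\epsilon T$ of them score at most $32/81+O(\epsilon)$. Now cut at $n$ and $2n$. The first term
is $1/2$. In the second term the complete estimate is $\frac14-\frac{7n}{32n-4}\ge0$. The incomplete estimate is at
least $-1/(8n-1)$, since the last segment contributes at least $8n-1$ pairs and only one has distance $1$. The score is
thus at least $1/2-o(1)$, and $1/2>32/81$.
\end{proof}

\subsection{The Root Energy Statistic}

Take instead $R=\sqrt{\mathcal E}$, and let $\widehat R$ be $R$ evaluated at the two empirical distributions. We use
the following identity from \citet{SR05}: there is a constant $c_{d,\alpha}>0$ such that the measure
$\omega(du)=c_{d,\alpha}|u|^{-d-\alpha}du$ satisfies $\int(1-\cos\langle u,z\rangle)\,\omega(du)=|z|^\alpha$ for all
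$z\in\mathbb R^d$.

Put $\phi(z)=e^{i\langle\cdot,z\rangle}-1\in L^2(\omega)$ and $\phi(P)=\int\phi\,dP$. Then $\phi(0)=0$ and
$\|\phi(x)-\phi(y)\|^2=2|x-y|^\alpha$, and expanding the square gives
$$R(P,Q)=\|\phi(P)-\phi(Q)\|.$$
By uniqueness of Fourier transforms, the map $P\mapsto\phi(P)$ is injective and preserves affine independence. So $R$
is a metric, and it is convex in each argument. By the triangle inequality the maximum defining $\Delta$ is attained
by omitting one index. Writing $R_{ab}=R(F_a,F_b)$, we get
\begin{equation}\label{delta}
  \Delta=\min\Big\{R_{01},\ R_{k-1,k},\ \min_{0<j<k}(R_{j-1,j}+R_{j,j+1}-R_{j-1,j+1})\Big\}.
\end{equation}
By the equality case of the triangle inequality in a Hilbert space, Assumption~\ref{A} holds exactly when no $F_j$ is
a mixture of $F_{j-1}$ and $F_{j+1}$.

\begin{lem}\label{noise}
If $\sup_j\int|z|^\alpha dF_j\le C<\infty$, then $\eta=O_P(\sqrt T/w)$.
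\end{lem}

\begin{proof}
Let $W_s=\sum_{i\le s}[\phi(Z_i)-\EE\phi(Z_i)]$. Doob's inequality for the submartingale $\|W_s\|$ gives
$\EE\max_s\|W_s\|^2\le4\EE\|W_T\|^2\le8CT$. On an interval $I$ of length at least $w$, the average of the $\phi(Z_i)$
is within $2\max_s\|W_s\|/w$ of $\phi(P_I)$. Hence $\eta\le4\max_s\|W_s\|/w$.
\end{proof}

\subsubsection*{Consistency of the Root Energy Estimates}

\begin{prop}
Use the root energy statistic with $K=\lfloor T^{1/5}\rfloor$ and $w=\lfloor T^{3/4}\rfloor$, and suppose the $F_j$
have finite $\alpha$th moments. Then \eqref{claim} holds in each of the following cases.
\begin{enumerate}
\item[(i)] The $F_j$ alternate between two fixed distributions, the regime lengths are within a factor of two of one
  another, and $2\le k=o(T^{1/10})$.
\item[(ii)] The number $k\ge2$ is fixed, $F_0,\dots,F_k$ are fixed and linearly independent as measures, and every
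  regime has length at least $\lambda T$ for a fixed $\lambda>0$.
\end{enumerate}
\end{prop}

\begin{proof}
In both cases the regimes are eventually longer than $w$, $Kw=o(T)$, and $D\le L=O(k)=o(\sqrt K)$. Lemma~\ref{noise}
gives $K\eta=O_P(T^{-1/20})$, and by \eqref{delta} the margin $\Delta$ is a positive constant. By Theorem~\ref{main} it
is enough to bound $g$ away from zero.

(i) Every term of $M$ is at most $R_{01}$. For $r\le k$, cutting at $\tau_1,\dots,\tau_r$ makes the first $r-1$ terms
equal to $R_{01}$. The last term is at least $R_{01}/3$, because at least a third of the final segment has distribution
$F_r$. So $(r-\frac23)R_{01}\le G(r)\le rR_{01}$, and $g\ge R_{01}/3$.

(ii) Let $t$ attain $G(r)$, where $r<k$, and put $h=\lambda T/5$. There are fewer segments than regimes, so some regime
$j$ fills at most half of every segment. Suppose that $\tau_j$ and $\tau_{j+1}$ were each within $h$ of one of
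$t_0,\dots,t_{r+1}$. The segments between those two points would contain at least $3h$ times from regime $j$ and at
most $2h$ others, a contradiction. Reversing time if necessary, we may assume that $\tau_{j+1}$ is farther than $h$
from all of $t_0,\dots,t_{r+1}$.

Add a cut at $\tau_{j+1}$, which is admissible for large $T$. It splits a segment $I$ into a left part $I'$ and a right
part $I''$. Let $m,m',m''$ be the images under $\phi$ of $P_I,P_{I'},P_{I''}$, and let $a,b$ be the images for the
segments before and after $I$. Since $m$ lies between $m'$ and $m''$, the score increases by
$$\big(\|a-m'\|+\|m'-m\|-\|a-m\|\big)+\big(\|m-m''\|+\|m''-b\|-\|m-b\|\big),$$
where norms involving an absent neighbor are omitted. The second bracket is nonnegative.

Each of these points is a unique convex combination of $\phi(F_0),\dots,\phi(F_k)$. The weight of regime $j+1$ is at
least $\lambda/5$ in $m$, and zero in $a$ and $m'$. If $a$ is present, the weights of regime $j$ in $m'$ and $a$ differ
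by at least $\lambda$. Indeed $\lambda\le\frac13$, and either $I'\subseteq S_j$, when the weights are $1$ and at most
$\frac12$, or $I'\supseteq S_j$, when they are at least $\lambda$ and $0$.

The first bracket cannot vanish under these constraints. If $a$ is absent, that would need $m'=m$. If $a$ is present,
it would need $m'=(1-s)a+sm$ for some $s$, and then regime $j+1$ forces $s=0$, which regime $j$ forbids. For each $j$
the constraints define a compact set of weights that does not depend on $T$. So the first bracket, and with it
$\nabla G(r)$, is bounded below by a positive constant.
\end{proof}

\section{Conclusion}\label{sec:end}

A divergence that locates one change point need not locate several when it is summed over adjacent segments, and
Theorem~4 of JM fails for this reason. For a convex divergence, no segmentation scores more than the average score of
the regimes drawn from its segments. Under Assumptions \ref{A}--\ref{C}, this yields consistency for both the
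locations and the number of change points.

The guarantee is narrower than the one originally claimed. It requires uniform control of the sampling error and a
loss from skipping any regime, and it does not cover the e-cp3o weights. It also concerns exact maximizers, and we
make no claim about pruned searches.

\end{document}
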